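# Sharp Generalization Rates for Multiple-Gradient Descent in Convex Multi-objective Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple-gradient descent algorithm (MGDA) trains one model on several tasks by reweighting them at every step so that all training losses decrease. Chen, Fernando, Ying and Chen suggested that this conflict avoidance may prevent the $n^{-1/2}$ population risk that fixed weights attain from $n$ samples. We settle the question for smooth convex losses in arbitrary dimension, for any fixed step size and number of tasks. The answer depends on the risk. In Pareto excess risk, MGDA attains the optimal rate $n^{-1/2}$ up to logarithms. In Pareto stationarity, its rate is exactly $n^{-2/5}$ up to logarithms, and no stopping rule improves this even with two tasks. The upper bounds follow by reconstructing the training path from a short record of its loss values. The lower bound shows that the weights chosen by MGDA can write an error-correcting code of the sample into the model.

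## 1. Introduction

A model that serves several tasks is usually trained by gradient descent on a fixed average of their losses. Such a step can help one task and harm another. MGDA [9, 5, 16] avoids this conflict by following the minimum-norm point of the convex hull of the task gradients. Its weights depend on the training data, and experiments have found that its test performance need not exceed that of fixed weights [22].

Chen et al. [4] attributed this to a trade-off between optimization, generalization and conflict avoidance. They suggested that conflict-avoidant updates may rule out the optimal $n^{-1/2}$ population risk. Their evidence consists of upper bounds on the risk and lower bounds on algorithmic stability. An unstable algorithm can still generalize, so this leaves open whether the loss in risk is real and how large it is.

To state the problem, let $z_1,\dots,z_n$ be i.i.d. from a distribution $P$, and let $\mathcal X\subset\mathbb R^d$ be a convex parameter set. Task $i\in[m]$ has loss $f_i(x;z)$, with population and empirical risks
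$$F_i(x)=\mathbb E f_i(x;z),\qquad \widehat F_i(x)=\frac1n\sum_{j=1}^n f_i(x;z_j).$$
Starting from a fixed $x_0\in\mathcal X$, MGDA with step size $h\in(0,1]$ iterates
$$x_{t+1}=\operatorname*{arg\,min}_{u\in\mathcal X}\Big\{\max_{i}\langle\nabla\widehat F_i(x_t),u-x_t\rangle+\frac{\|u-x_t\|^2}{2h}\Big\}.\tag{1.1}$$
We evaluate a model by its Pareto excess risk and its Pareto stationarity,
$$\operatorname{Gap}(x)=\max_{y\in\mathcal X}\min_i\{F_i(x)-F_i(y)\},\qquad
\operatorname{Stat}(x)=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla F_i(x)\}_{i\in[m]}+\mathcal N_{\mathcal X}(x)\big),$$
where $\mathcal N_{\mathcal X}$ is the normal cone. The first is the largest improvement available to all tasks at once. At interior points, the second is the population risk used in [4].

### 1.1 Our results and contribution

We consider smooth convex losses with no restriction on $d$. Uniform convergence fails in this class, and empirical minimizers can have constant excess risk even with one task [17, 7]. A guarantee must therefore use the path taken by the algorithm. Table 1 gives the resulting rates.

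| | Fixed weights (known) | MGDA (this paper) |
|---|---|---|
| Pareto excess risk | $n^{-1/2}$ | $n^{-1/2}$ |
| Pareto stationarity | $n^{-1/2}$ | $n^{-2/5}$ |

*Table 1. Worst-case rates at the best stopping time, for fixed $h$ and $m\ge2$, up to logarithms.*

The paper makes three contributions.

- Theorem 2.1 shows that a conflict-avoidant path can be reconstructed to accuracy $D$ from approximate objectives and about $m/D^2$ bits. No condition on the Gram matrix of the gradients is needed.
- Theorem 3.1 converts this into dimension-free generalization bounds for losses and gradients. Corollary 3.1 deduces both upper bounds in Table 1.
- Theorem 3.2 gives a two-task problem on which every iterate of exact MGDA has stationarity at least $n^{-2/5}$, up to a logarithm. To our knowledge, it is the first proof that MGDA has a polynomially worse statistical rate than fixed weights.

### 1.2 Related works

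*Generalization in multi-objective learning.* The closest work is [4], which studies a stochastic variant of MGDA for nonconvex and strongly convex losses. Under strong convexity, its stationarity bound is $n^{-1/2}$ for nearly frozen weights and $n^{-1/6}$ otherwise. Bounds based on uniform convergence [18] apply to every algorithm but depend on the complexity of the model class.

*Optimization by MGDA.* The MGDA direction is only $1/2$-Hölder continuous in general [19], and is Lipschitz under a nondegeneracy condition [13]. Recent analyses of stochastic MGDA [3, 13] bound the optimization error given a stochastic gradient oracle. They do not address the reuse of one sample at every step. Our Lemma 1 follows the convex analysis in [10, 12].

*Stability and description length.* Fixed-weight gradient descent generalizes because its steps are nonexpansive [11]. We combine that property with description-length arguments from adaptive data analysis [6], with chaining, and with nested blocks of observations as in [8, 2]. Our decoder optimizes the worst-case improvement over task-specific baselines, a criterion used for robust prediction in [15, 21].

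*Lower bounds for gradient methods.* Full-batch gradient descent can overfit nonsmooth losses [1, 14]. We borrow the use of coordinates that the sample fails to penalize from [17], and the use of convex interpolation [20] to prescribe trajectories from [14]. Our losses are smooth, so the overfitting has to come from the choice of weights.

### 1.3 Notations

We write $\Delta^m$ for the probability simplex, $\Pi$ for the projection onto $\mathcal X$, and $F_\lambda=\sum_i\lambda_iF_i$, with the same convention for other families of functions. A run has $N\ge2$ steps $v_t=x_{t+1}-x_t$, $0\le t<N$, and training time $T=hN$. We assume $T\ge1$ and $n\ge2$, and set $\Lambda=\log(4mnN)$. The symbols $C$ and $\lesssim$ involve only absolute constants. For a function $\psi$ of $z$, $P\psi$ is its mean and $P_B\psi$ is its average over $\{z_j\}_{j\in B}$.

## 2. Conflict-Avoidant Paths: Definition and Reconstruction

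### 2.1 Conflict-Avoidant Paths

We work under the following condition throughout.

**Assumption 1.** The set $\mathcal X$ is compact and convex, with diameter at most $1$. Each $f_i(x;z)$ is measurable in $z$, and is convex in $x\in\mathbb R^d$ with a $1$-Lipschitz gradient. Moreover, $\|\nabla f_i(x;z)\|\le1$ on $\mathcal X$ and $f_i(x_0;z)=0$.

Other constants reduce to these by rescaling. The last requirement is a normalization that changes neither the algorithm nor the two risks. It gives $|f_i|\le1$ on $\mathcal X$.

We call $x_0,\dots,x_N$ a *conflict-avoidant path* if there are weights $\lambda_t\in\Delta^m$ such that, for all $t<N$ and $i\in[m]$,
$$x_{t+1}=\Pi\big(x_t-h\nabla\widehat F_{\lambda_t}(x_t)\big),\qquad \widehat F_i(x_{t+1})\le\widehat F_i(x_t)-\frac{\|v_t\|^2}{4h}.\tag{2.1}$$
The weights may be arbitrary measurable functions of the whole sample. The definition therefore also covers inexact versions of MGDA.

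**Lemma 1.** *MGDA produces a conflict-avoidant path. Every such path satisfies, for $y\in\mathcal X$ and $1\le s\le N$,*
$$h\sum_{t<s}\big[\widehat F_{\lambda_t}(x_{t+1})-\widehat F_{\lambda_t}(y)\big]\le\frac12,\qquad \sum_{t\ge s}\|v_t\|^2\le\frac2s,\qquad \sum_t\|v_t\|\lesssim\Lambda.\tag{2.2}$$

### 2.2 Reconstruction from Baselines

Listing all weights describes a path with about $mN$ bits. The loss values give a shorter description, because they are monotone in time however irregular the weights are. Once each loss is measured against its own recorded value, the path approximately follows the proximal iteration of a single convex function, namely the worst of these differences.

Fix an accuracy $D\in[1/n,1]$ and put $s=\min\{N,\lceil D^{-2}\rceil\}$. A *message* has two parts:

- weights $\tilde\lambda_0,\dots,\tilde\lambda_{s-1}$ from a fixed minimal $(D/T)$-net of $\Delta^m$ in $\ell_1$;
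- if $s<N$, baselines $b_{t,i}\in[-1,2]\cap(D^2/T)\mathbb Z$ for $s<t\le N$, such that each sequence $t\mapsto b_{t,i}$ has at most $C\Lambda/D^2$ constant pieces.

The set $\mathcal C_D$ of messages does not depend on the data.

**Algorithm 1 (Decoder).** Given objectives $G_1,\dots,G_m$ and a message, set $x_0'=x_0$.

1. For $t<s$, set $x'_{t+1}=\Pi(x'_t-h\nabla G_{\tilde\lambda_t}(x'_t))$.
2. For $s\le t<N$, let $\Phi_{t+1}(u)=\max_i\{G_i(u)-b_{t+1,i}\}$ and set
$$x'_{t+1}=\operatorname*{arg\,min}_{u\in\mathcal X}\Big\{\Phi_{t+1}(u)+\frac{\|u-x'_t\|^2}{2h}\Big\}.$$

**Theorem 2.1.** *We have $\log|\mathcal C_D|\lesssim m\Lambda^2\min\{N,D^{-2}\}$. Let $(x_t)$ be a conflict-avoidant path, and let $G_1,\dots,G_m$ satisfy the conditions on the losses in Assumption 1. Suppose that $\|\nabla G_i-\nabla\widehat F_i\|\le D/T$ on every segment $[x_t,x_{t+1}]$, for all $i$. Then some message in $\mathcal C_D$ gives $\max_t\|x'_t-x_t\|\le5D$.*

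The decoder is used only in the analysis. We run it on a subsample, so that for each fixed message its output is independent of the omitted observations.

## 3. Theoretical Guarantees

The next theorem bounds the generalization error along the entire path.

**Theorem 3.1.** *Under Assumption 1, every conflict-avoidant path satisfies*
$$\mathbb E\max_{t,i}|F_i(x_t)-\widehat F_i(x_t)|\lesssim\Lambda^3\sqrt m\Big(\frac1{\sqrt n}+\frac Tn\Big),\tag{3.1}$$
$$\mathbb E\max_{t,i}\|\nabla F_i(x_t)-\nabla\widehat F_i(x_t)\|\lesssim\Lambda^3\sqrt m\Big(\frac1{\sqrt n}+\frac{T\sqrt N}n\Big).\tag{3.2}$$

The term $T/n$ in (3.1) is the usual stability bound for fixed weights. The two displays differ because linearizing a loss at distance $D$ costs $D^2$, whereas moving a gradient by that distance costs $D$. The extra factor of $D$ offsets the length of the message.

### 3.1 Rates for the Population Risks

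Let $\widehat x=x_{\hat t+1}$, where $\hat t$ minimizes $\|v_t\|$ over $t<N$.

**Corollary 3.1.** *Under Assumption 1, the following hold for MGDA and for every other conflict-avoidant path.*

*(a) If $T\asymp\sqrt n$, then $\mathbb E\operatorname{Gap}(x_N)\lesssim\Lambda^3\sqrt{m/n}$.*

*(b) If $N=\lceil n^{2/5}\rceil$, then $\mathbb E\operatorname{Stat}(\widehat x)\lesssim(h^{-1}+\Lambda^3\sqrt m)\,n^{-2/5}$.*

With identical tasks, $\operatorname{Gap}$ is the ordinary excess risk, whose minimax rate is $n^{-1/2}$. Part (a) is thus optimal in $n$ up to logarithms.

Part (b) is slower than the rate for a fixed weight $\lambda$, which follows from known results. For fixed $\lambda$ the steps are nonexpansive. Hence changing one observation moves $x_N$ by at most $2T/n$, and $\|v_t\|$ is nonincreasing. By [4, Section 3.1], if changing one observation moves every loss gradient at the output by at most $\epsilon$, the expected gradient generalization error is at most $4\epsilon+n^{-1/2}$. Combining this with Lemma 1 for the single objective $\widehat F_\lambda$ gives
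$$\mathbb E\operatorname{Stat}(x_N)\lesssim T^{-1}+T/n+n^{-1/2},$$
which is of order $n^{-1/2}$ at $T\asymp\sqrt n$.

### 3.2 Sharpness of the Stationarity Rate

We now show that the slower rate is a property of MGDA itself.

**Theorem 3.2.** *There are absolute constants $c_0,n_0>0$ with the following property. For every $n\ge n_0$ and $h\in[8n^{-2/5},1]$, there is a two-task problem satisfying Assumption 1 on which, with probability at least $1-1/n$, the iterates (1.1) stay in the interior of $\mathcal X$ and*
$$\inf_{t\ge0}\operatorname{Stat}(x_t)\ge c_0\,h\,n^{-2/5}(\log n)^{-1/5}.$$

The bound holds for all iterates simultaneously, so it also applies to stopping rules that know the population risks.

The construction has three phases of about $n^{2/5}$ steps each. First, the model accumulates a linear statistic of the sample, which separates samples that differ in many observations. Second, MGDA selects one of the two tasks at each step, and these selections write a codeword that separates samples differing in few observations. Third, with all samples now well separated, the model moves along a coordinate that its own sample does not penalize.

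The results have three limitations. We do not determine the stationarity rate when $h$ decreases polynomially with $n$. We do not claim that the factor $\sqrt m$ is optimal. The example in Theorem 3.2 has dimension $e^{O(n\log n)}$.

## Appendix A. Proofs

We prove the main results in the order in which they were stated. The lemmas are proved in Appendix B.

Two elementary inequalities are used repeatedly. For $y\in\mathcal X$, the projection in (2.1) gives
$$\langle x_t-x_{t+1},y-x_{t+1}\rangle\le h\langle\nabla\widehat F_{\lambda_t}(x_t),y-x_{t+1}\rangle.\tag{A.1}$$
For a convex function $G$ with a $1$-Lipschitz gradient,
$$\langle\nabla G(x_t),y-x_{t+1}\rangle\le G(y)-G(x_{t+1})+\tfrac12\|v_t\|^2.\tag{A.2}$$

### A.1 Proof of Theorem 2.1

**Counting messages.** The net has at most $(3T/D)^m$ elements, so the weights take $O(ms\Lambda)$ bits. Baselines occur only when $D^{-2}<N$. Each constant piece is specified by its starting time and value, using $O(\Lambda)$ bits. All baselines together take $O(m\Lambda^2/D^2)$ bits, which proves the first claim.

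**The first $s$ steps.** Write $\delta_t=x'_t-x_t$, and choose $\tilde\lambda_t$ within $D/T$ of $\lambda_t$. Then
$$\|\nabla G_{\tilde\lambda_t}(x_t)-\nabla\widehat F_{\lambda_t}(x_t)\|\le2D/T.$$
The map $u\mapsto\Pi(u-h\nabla G_{\tilde\lambda_t}(u))$ is nonexpansive. Hence $\|\delta_{t+1}\|\le\|\delta_t\|+2hD/T$, and $\|\delta_t\|\le2D$ for $t\le s$. This finishes the proof when $s=N$, so assume $s<N$.

**Choosing the baselines.** Define
$$R_{t,i}=\widehat F_i(x_t)-\widehat F_i(x_N)+\frac1T,\qquad \ell_t=\sum_{j<t}\|v_j\|.$$
The sequence $R_{t,i}$ is nonincreasing in $t$ and lies in $[1/T,1+1/T]$. For task $i$, partition time into the intervals on which both
$$\lfloor\log_{1+D^2}(TR_{t,i})\rfloor\quad\text{and}\quad\lfloor\ell_t/D\rfloor$$
are constant. Both sequences are monotone, so by Lemma 1 there are $O(\Lambda/D^2)$ intervals.

For $t,t'$ in one interval, $|\widehat F_i(x_{t'})-\widehat F_i(x_t)|\le D^2R_{t,i}$. The path between these points has length at most $D$, so $G_i-\widehat F_i$ changes along it by at most $D^2/T$. On each interval, let $b_{t,i}$ be the maximum of $G_i(x_{t'})$, rounded up to a multiple of $D^2/T$. Since $R_{t,i}\ge1/T$,
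$$0\le b_{t,i}-G_i(x_t)\le3D^2R_{t,i}.\tag{A.3}$$

**The remaining steps.** Let $t\ge s$ and $\lambda=\lambda_t$. By (A.3), $\Phi_{t+1}(x_{t+1})\le0$. Testing the optimality condition for $x'_{t+1}$ at $x_{t+1}$ therefore gives
$$\langle x'_{t+1}-x'_t,\delta_{t+1}\rangle\le-h\Phi_{t+1}(x'_{t+1})\le h\Big[\sum_i\lambda_ib_{t+1,i}-G_\lambda(x'_{t+1})\Big].$$
Next apply (A.1) with $y=x'_{t+1}$, replace $\nabla\widehat F_\lambda$ by $\nabla G_\lambda$, and use (A.2):
$$\langle x_t-x_{t+1},\delta_{t+1}\rangle\le h\big[G_\lambda(x'_{t+1})-G_\lambda(x_{t+1})\big]+\frac h2\|v_t\|^2+\frac{hD}T\|\delta_{t+1}\|.$$
The two left sides add up to $\langle\delta_{t+1}-\delta_t,\delta_{t+1}\rangle\ge\frac12(\|\delta_{t+1}\|^2-\|\delta_t\|^2)$. With (A.3), we obtain
$$\|\delta_{t+1}\|^2-\|\delta_t\|^2\le6hD^2\sum_i\lambda_{t,i}R_{t+1,i}+h\|v_t\|^2+\frac{2hD}T\|\delta_{t+1}\|.$$
Lemma 1 with $y=x_N$ gives $h\sum_{t,i}\lambda_{t,i}R_{t+1,i}\le3/2$, and all terms in this sum are nonnegative. It also gives $\sum_{t\ge s}\|v_t\|^2\le2D^2$. Summing over $t$, the quantity $\delta^*=\max_t\|\delta_t\|$ satisfies
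$$(\delta^*)^2\le4D^2+9D^2+2D^2+2D\delta^*.$$
Thus $\delta^*\le5D$. ∎

### A.2 Proof of Theorem 3.1

For $B\subset[n]$, let $G_i^B$ be the average of $f_i(\cdot;z_j)$ over $j\notin B$.

**Lemma 2.** *Fix the sample and the path. Let $B$ be a uniformly random subset of $[n]$ of size $r$, where $1\le r\le n/2$. With probability at least $1-1/n$,*
$$\|\nabla G_i^B-\nabla\widehat F_i\|\le C_0\sqrt{r\Lambda}/n$$
*on every segment $[x_t,x_{t+1}]$ and for all $i$, where $C_0\ge1$ is an absolute constant.*

**Approximations at all scales.** Put $\gamma=C_0T\sqrt\Lambda/n\ge1/n$. Both left sides in the theorem are at most $2$, so we may assume $\gamma\le1/2$. Let $D_k=2^{-k}$, and let $J\lesssim\Lambda$ be the largest integer with $D_J\ge\gamma$. For $1\le k\le J$, set
$$r_k=\min\{\lfloor n/2\rfloor,\lfloor D_k^2/\gamma^2\rfloor\}\ge1.$$
Draw an independent uniform permutation $\pi$ of $[n]$, and let $B_k=\{\pi(1),\dots,\pi(r_k)\}$. These blocks satisfy $B_1\supseteq\dots\supseteq B_J$.

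Let $U_k$ be the set of all iterates that Algorithm 1 produces from $G^{B_k}$ and the messages in $\mathcal C_{D_k}$, and let $U_0=\{x_0\}$. Given $\pi$, both $U_k$ and $U_{k-1}$ depend only on observations outside $B_k$.

**Concentration on the blocks.** For $u,u'\in\mathcal X$, define
$$\varphi_{i,u,u'}(z)=\nabla f_i(u;z)-\nabla f_i(u';z),$$
$$\beta_{i,u,u'}(z)=f_i(u;z)-f_i(u';z)-\langle\nabla f_i(u';z),u-u'\rangle.$$
They are bounded by $\|u-u'\|$ and $\|u-u'\|^2/2$, respectively. Let $Z_k$ be the maximum of
$$D_k^{-1}\|(P-P_{B_k})\varphi_{i,u,u'}\|+D_k^{-2}|(P-P_{B_k})\beta_{i,u,u'}|$$
over $i\in[m]$ and $(u,u')\in U_k\times U_{k-1}$ with $\|u-u'\|\le15D_k$. Set $Z_k=0$ if there is no such pair.

Condition on $\pi$ and on the observations outside $B_k$. Each expression in the maximum has mean $O(r_k^{-1/2})$ by a variance calculation. It changes by $O(1/r_k)$ when one observation in $B_k$ changes. McDiarmid's inequality, a union bound and the count in Theorem 2.1 yield
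$$\mathbb EZ_k\lesssim\sqrt{\frac{m\Lambda^2\min\{N,D_k^{-2}\}}{r_k}}\lesssim\Lambda\sqrt m\,\min\{\sqrt N,D_k^{-1}\}\Big(\frac1{\sqrt n}+\frac\gamma{D_k}\Big).\tag{A.4}$$
The same argument gives $\mathbb EZ_0\lesssim\sqrt{\Lambda/n}$ for $Z_0=\max_i\|\nabla F_i(x_0)-\nabla\widehat F_i(x_0)\|$.

**The chain.** Now fix the sample, a task $i$ and an iterate $x=x_t$. Let $u_k$ be the point of $U_k$ nearest to $x$, with ties broken by a fixed rule. Our choice of $r_k$ ensures $C_0\sqrt{r_k\Lambda}/n\le D_k/T$. By Lemma 2 and Theorem 2.1,
$$\mathbb P_\pi(\|u_k-x\|>5D_k)\le1/n.\tag{A.5}$$
This also holds for $k=0$, since $\mathcal X$ has diameter at most $1$.

Given the sets $B_1,\dots,B_k$, the index $\pi(1)$ is uniform on $B_k$. Consequently, for any bounded functions $\psi_u(z)$ indexed by $u\in\mathcal X$,
$$\begin{aligned}(P-P_{[n]})\psi_x={}&(P-P_{[n]})\psi_{x_0}+\sum_{k=1}^J\mathbb E_\pi(P-P_{B_k})(\psi_{u_k}-\psi_{u_{k-1}})\\&+\mathbb E_\pi(P-P_{\{\pi(1)\}})(\psi_x-\psi_{u_J}).\end{aligned}\tag{A.6}$$
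In both applications below, $\psi_u$ is bounded by $2$. The exceptional events in (A.5) therefore contribute $O(J/n)$ in total. Outside them, $\|u_k-u_{k-1}\|\le15D_k$.

**Gradients.** Take $\psi_u=\nabla f_i(u;\cdot)$ in (A.6). Since $D_J<2\gamma$,
$$\|\nabla F_i(x)-\nabla\widehat F_i(x)\|\lesssim Z_0+\sum_{k=1}^JD_k\,\mathbb E_\pi Z_k+\gamma+J/n.$$
The right side does not depend on $t$ or $i$. By (A.4), $D_k\mathbb EZ_k\lesssim\Lambda\sqrt m(n^{-1/2}+\gamma\sqrt N)$. Summing over $k$ proves (3.2).

**Losses.** Take $\psi_u(z)=f_i(u;z)+\langle\nabla f_i(u;z),x-u\rangle$. Then $\psi_x=f_i(x;\cdot)$, $|\psi_x-\psi_u|\le\|x-u\|^2/2$, and
$$\psi_u-\psi_{u'}=\beta_{i,u,u'}+\langle\varphi_{i,u,u'},x-u\rangle.$$
Using $f_i(x_0;\cdot)=0$ for the first term of (A.6), we get
$$|F_i(x)-\widehat F_i(x)|\lesssim Z_0+\sum_{k=1}^JD_k^2\,\mathbb E_\pi Z_k+\gamma^2+J/n.$$
By (A.4), $D_k^2\mathbb EZ_k\lesssim\Lambda\sqrt m(n^{-1/2}+\gamma)$. Summing over $k$ proves (3.1). ∎

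### A.3 Proof of Corollary 3.1

(a) Let $\bar\lambda=N^{-1}\sum_t\lambda_t$. Lemma 1 and the monotonicity of each $\widehat F_i(x_t)$ give $\widehat F_{\bar\lambda}(x_N)-\min_{\mathcal X}\widehat F_{\bar\lambda}\le1/(2T)$. Since $\operatorname{Gap}(x)\le F_{\bar\lambda}(x)-\min_{\mathcal X}F_{\bar\lambda}$,
$$\operatorname{Gap}(x_N)\le\frac1{2T}+\max_i|F_i(x_N)-\widehat F_i(x_N)|+\sup_{\lambda\in\Delta^m}\Big\{\min_{\mathcal X}\widehat F_\lambda-\min_{\mathcal X}F_\lambda\Big\}.$$
The expression in braces is $2$-Lipschitz in $\lambda$ for the $\ell_1$ norm. It is at most $(\widehat F_\lambda-F_\lambda)(y_\lambda)$, where $y_\lambda$ is a nonrandom minimizer of $F_\lambda$. Hoeffding's inequality over a $(1/n)$-net of size at most $(3n)^m$ bounds the expected supremum by $C\sqrt{m\Lambda/n}$. Now apply (3.1).

(b) Lemma 1 with $s=\lfloor N/2\rfloor$ gives $\|v_{\hat t}\|\lesssim1/N$. By (2.1), $-v_t/h-\nabla\widehat F_{\lambda_t}(x_t)\in\mathcal N_{\mathcal X}(x_{t+1})$. Therefore
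$$\operatorname{Stat}(\widehat x)\le\frac{2\|v_{\hat t}\|}h+\max_i\|\nabla F_i(\widehat x)-\nabla\widehat F_i(\widehat x)\|.$$
Apply (3.2), noting that $T\sqrt N/n\le N^{3/2}/n\lesssim n^{-2/5}$. ∎

### A.4 Proof of Theorem 3.2

We construct losses whose Lipschitz and smoothness constants are at most $h$, and run MGDA on them with step size $1$. Dividing these losses by $h$ and subtracting their values at $x_0$ gives a problem satisfying Assumption 1. With step size $h$, that problem has the same iterates and no smaller stationarity.

Let $c=c_1h$ for a sufficiently small absolute constant $c_1$, and set
$$M=\lceil n^{2/5}(\log n)^{1/5}\rceil,\quad\varepsilon=\frac1M,\quad\alpha=c\varepsilon^{3/2},\quad\nu=\frac{512\alpha^2}\varepsilon,\quad\theta=\frac{c\varepsilon}{10}.$$
The condition on $h$ gives $\varepsilon\le h/8$. We will also use $1/4\le(1-\varepsilon)^M\le1/2$.

Let $z$ be uniform on $[n^3]$, and let $\mathcal S$ be the family of $n$-element subsets of $[n^3]$. With probability at least $1-1/n$, the observations are distinct and form a set $S\in\mathcal S$. We work on this event.

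**Step 1: a code.** Put $k=M/(50\log n)$. There is a map $\sigma:\mathcal S\to\{\pm1\}^M$ such that $\sigma(S)$ and $\sigma(S')$ differ in at least $M/4$ coordinates whenever $0<|S\setminus S'|\le k$.

To see this, assign the values greedily, as in the Gilbert–Varshamov argument. Each $S$ has at most $\sum_{1\le j\le k}n^{4j}\le e^{M/10}$ such neighbors. By Hoeffding's inequality, each neighbor excludes at most a fraction $e^{-M/8}$ of the cube, so a value is always available.

**Step 2: the losses.** Write $x=(a,g,y,w)\in\mathbb R\times\mathbb R^{n^3}\times\mathbb R^M\times\mathbb R^{\mathcal S}$, with coordinate vectors $\mathbf e^a$, $\mathbf e^y_j$ and $\mathbf e^w_S$. Let $\mathcal X$ be the ball of radius $1/2$ around $x_0=0$. The two tasks are indexed by $\tau=\pm1$, and
$$f_\tau(x;z)=\Psi_\tau(x)-\frac h4g_z+\frac h4\sum_{A\in\mathcal S:\,z\notin A}w_A^2.\tag{A.7}$$
Here $\Psi_\tau$ is a nonrandom convex function, which we specify through its values and gradients along prescribed trajectories.

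Let $q_t=1-(1-\varepsilon)^t$ and $\mu_S=\frac h{4n}\mathbf 1_S$. For each $S\in\mathcal S$, define $x_t(S)$ by $a_t=q_t/4$, $g_t=Mq_t\mu_S$, $y_0=0$, $w_0=0$ and the following table. The table also defines a vector $e_\tau(t,S)$.

| Step $t$ | Change in $(y,w)$ from $t$ to $t+1$ | $e_\tau(t,S)$ |
|---|---|---|
| $t<M$ or $t\ge3M$ | none | $0$ |
| $t=M+j-1$, $j\in[M]$ | coordinate $j$ of $y$ goes from $0$ to $-\alpha\sigma_j(S)$ | $\tau\alpha\,\mathbf e^y_j-\nu\,\mathbf 1\{\tau\ne\sigma_j(S)\}\,\mathbf e^a$ |
| $2M\le t<3M$ | $y\mapsto(1-\varepsilon)y$, $\;w\mapsto w+\varepsilon\theta\,\mathbf e^w_S$ | $\varepsilon(0,0,y_t,0)-\varepsilon\theta\,\mathbf e^w_S$ |

For large $n$ these points are interior to $\mathcal X$, because their norms are at most $1/4+M/(4\sqrt n)+\alpha\sqrt M+\theta$.

Let $Q(x)=\frac\varepsilon2\{(a-\frac14)^2+\|g\|^2\}$. We claim that there is a convex $\Psi_\tau$ with an $(h/2)$-Lipschitz gradient such that, at every $p=x_t(S)$,
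$$\Psi_\tau(p)=Q(p),\qquad\nabla\Psi_\tau(p)=\nabla Q(p)+e_\tau(t,S).\tag{A.8}$$
Given the claim, the losses (A.7) are convex with $h$-Lipschitz gradients. Their gradients on $\mathcal X$ have norm at most $\varepsilon/4+3h/4\le h$, as required.

**Step 3: interpolation.** We use the following theorem of [20]. Finitely many triples $(p,V,\xi)$ are the points, values and gradients of a convex function on $\mathbb R^d$ with an $L$-Lipschitz gradient if and only if every ordered pair of triples satisfies
$$V'-V-\langle\xi,p'-p\rangle\ge\frac{\|\xi'-\xi\|^2}{2L}.$$
It extends to countably many triples by the Arzelà–Ascoli theorem.

Fix $\tau$. Take $p=x_t(S)=(a,g,y,w)$ and $p'=x_{t'}(S')=(a',g',y',w')$, with table vectors $e$ and $e'$. Put $\rho^2=(a-a')^2+\|g-g'\|^2$. With $L=h/2$, the left side of the condition equals $\frac\varepsilon2\rho^2-\langle e,p'-p\rangle$. The right side is at most $\frac2h(\varepsilon^2\rho^2+\|e-e'\|^2)$. Since $\varepsilon\le h/8$, it suffices to prove
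$$\langle e,p'-p\rangle+\frac2h\|e-e'\|^2\le\frac\varepsilon4\rho^2.\tag{A.9}$$
This is immediate if $e=e'=0$ or $(t,S)=(t',S')$. Three cases remain.

*Case 1: $t\ne t'$.* One of the two times is below $3M$, so $|a-a'|\ge\varepsilon/256$. For small $c_1$, every vector in the table has norm at most $2\alpha$. If $M\le t<2M$, then $\langle e,p'-p\rangle\le\alpha^2+\nu|a-a'|$. If $2M\le t<3M$, then $\langle e,p'-p\rangle\le\varepsilon M\alpha^2+\varepsilon\theta^2\le2\alpha^2$. Otherwise $e=0$. The left side of (A.9) is therefore at most
$$\frac{C\alpha^2}h+\nu|a-a'|\lesssim\frac{c^2}h\,\varepsilon(a-a')^2,$$
which proves (A.9) for small $c_1$.

In the other two cases, $t=t'\ge M$ and $S\ne S'$. Since $q_t\ge1/2$ and $M^5\ge n^2\log n$,
$$\rho^2\ge\frac{h^2M^2}{32n^2}|S\setminus S'|\ge\frac{h^2\varepsilon^3\log n}{32}|S\setminus S'|.\tag{A.10}$$

*Case 2: $t=t'=M+j-1$ with $j\in[M]$.* The two points have the same $a$, and coordinate $j$ of $y$ is zero at both. Hence $\langle e,p'-p\rangle=0$. Moreover, $\frac2h\|e-e'\|^2\le2\nu^2/h\lesssim c^4\varepsilon^4/h$. For small $c_1$, (A.9) follows from (A.10).

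*Case 3: $2M\le t=t'<3M$.* Here $\|y\|=\|y'\|$, so
$$\langle e,p'-p\rangle\le-\frac\varepsilon2\|y-y'\|^2+\varepsilon\theta^2,\qquad\|e-e'\|^2=\varepsilon^2\|y-y'\|^2+2\varepsilon^2\theta^2.$$
Since $2\varepsilon/h\le1/4$, (A.9) holds provided that
$$6\theta^2\le\rho^2+\|y-y'\|^2.$$
If $|S\setminus S'|>k$, then (A.10) gives $\rho^2\ge h^2\varepsilon^2/1600\ge6\theta^2$ for $c_1\le1/10$. Otherwise, recall that $y=-(1-\varepsilon)^{t-2M}\alpha\,\sigma(S)$. Step 1 then gives
$$\|y-y'\|^2\ge\frac1{16}\cdot4\alpha^2\cdot\frac M4=\frac{c^2\varepsilon^2}{16}\ge6\theta^2.$$
This proves (A.9) in all cases, and hence the claim (A.8).

**Step 4: MGDA follows the prescribed trajectory.** Suppose the current iterate is $x_t(S)$. Its $w$-component is a multiple of $\mathbf e^w_S$, so the last term of (A.7) has zero gradient for every $z\in S$. Thus
$$\nabla\widehat F_\tau(x_t(S))=H_t+e_\tau(t,S),\qquad H_t=\big(\varepsilon(a_t-\tfrac14),\ \varepsilon g_t-\mu_S,\ 0,\ 0\big).$$
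For $t\le3M$, the $a$-component of $H_t$ is at most $-\varepsilon/256$.

For $t\notin[M,2M)$ the two gradients coincide, and their common value is the minimum-norm point. For $t=M+j-1$, put $\tau=\sigma_j(S)$. Then
$$\langle\nabla\widehat F_{-\tau}-\nabla\widehat F_\tau,\nabla\widehat F_\tau\rangle\ge-2\alpha^2+\nu\varepsilon/256=0,$$
so $\nabla\widehat F_\tau$ is the minimum-norm point of the segment joining the two gradients.

In each case, subtracting the minimum-norm point from $x_t(S)$ gives $x_{t+1}(S)$. This is the unconstrained minimizer in (1.1) with step size $1$, and it lies in $\mathcal X$. By induction, MGDA produces $x_t(S)$ for all $t$.

**Step 5: population stationarity.** The iterates are interior, so their normal cones are $\{0\}$. For $t<3M$, both population gradients have $a$-component at most $-\varepsilon/256$. For $t\ge3M$, both have $w_S$-component
$$\frac h2\,\theta\,\mathbb P(z\notin S)\ge\frac{h\theta}4,$$
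where $z$ is a fresh observation. The same bounds hold for every convex combination of the two gradients. After dividing the losses by $h$, we obtain for all $t$
$$\operatorname{Stat}(x_t)\ge\min\Big\{\frac\varepsilon{256h},\frac\theta4\Big\}\gtrsim h\,n^{-2/5}(\log n)^{-1/5}.\qquad∎$$

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

Write the maximum in (1.1) as a maximum over $\lambda\in\Delta^m$. A saddle point of the resulting problem supplies a weight $\lambda_t$ that satisfies the first part of (2.1). The objective in (1.1) is $(1/h)$-strongly convex and vanishes at $u=x_t$. Hence $\langle\nabla\widehat F_i(x_t),v_t\rangle\le-\|v_t\|^2/h$ for all $i$. By smoothness and $h\le1$, each $\widehat F_i$ decreases by at least $\|v_t\|^2/(2h)$.

Now consider any conflict-avoidant path. The left side of (A.1) equals $\frac12(\|v_t\|^2+\|y-x_{t+1}\|^2-\|y-x_t\|^2)$. Together with (A.2), this gives
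$$h\big[\widehat F_{\lambda_t}(x_{t+1})-\widehat F_{\lambda_t}(y)\big]\le\tfrac12\big(\|y-x_t\|^2-\|y-x_{t+1}\|^2\big).$$
Summation proves the first inequality in (2.2).

Taking $y=x_N$ and using the descent condition in (2.1),
$$\frac1{4h}\sum_{t\ge s}\|v_t\|^2\le\min_i\{\widehat F_i(x_s)-\widehat F_i(x_N)\}\le\frac1s\sum_{t<s}\big[\widehat F_{\lambda_t}(x_{t+1})-\widehat F_{\lambda_t}(x_N)\big]\le\frac1{2hs}.$$
This proves the second inequality.

By Cauchy–Schwarz, the steps with $s\le t<2s$ have total length at most $\sqrt2$. Summing over dyadic $s$ and using $\|v_0\|\le1$ proves the third. ∎

### B.2 Proof of Lemma 2

Fix $i$ and $x\in\mathcal X$, and put $\xi_j=\nabla f_i(x;z_j)-\nabla\widehat F_i(x)$. Then
$$\nabla G_i^B(x)-\nabla\widehat F_i(x)=-\frac1{n-r}\sum_{j\in B}\xi_j,\qquad\mathbb E_B\Big\|\sum_{j\in B}\xi_j\Big\|^2=\frac{r(n-r)}{n(n-1)}\sum_{j=1}^n\|\xi_j\|^2\le r.$$
Exchanging one element of $B$ changes $\|\sum_{j\in B}\xi_j\|$ by at most $2$. Revealing the elements of $B$ one at a time thus gives a Doob martingale with increments bounded by $2$. By Azuma's inequality, for $\zeta>0$,
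$$\mathbb P_B\Big(\Big\|\sum_{j\in B}\xi_j\Big\|>\sqrt r+\zeta\Big)\le e^{-\zeta^2/(8r)}.$$
Take $\zeta=C\sqrt{r\Lambda}$, and apply a union bound over the $m$ tasks and over $n+1$ equally spaced points on each of the $N$ segments. The map $\nabla G_i^B-\nabla\widehat F_i$ is $2$-Lipschitz, so passing to the remaining points adds at most $2/n$. Since $n-r\ge n/2$, the lemma follows. ∎
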